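# Nonlocality and Finite Approximation in Recursive Probability Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive probability model describes an infinite Bayesian network, and it is queried by solving larger and larger finite networks. We ask whether this process can see every model. We take a model to be a measure satisfying the local Markov condition. We allow the finite networks any hidden variables and boundary mechanisms that create no new directed path out of the retained fragment. For networks with finite parent sets and finite ranges, we show that every model is a limit of finite networks, for all choices of local probabilities, exactly when the graph avoids one four-vertex configuration. When the configuration occurs, a model can violate a Bell inequality, although the network has no hidden variable. We also construct a knowledge base with inverse statements in which, for an open set of strictly positive parameters, all finite approximations converge exponentially to a single model. That model gives a query probability below $10^{-4}$, while another model gives it probability above $1-10^{-5}$.

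## 1 Introduction

Recursive probability models (Pfeffer & Koller 2000) use a finite relational knowledge base (KB) to describe an infinite Bayesian network (BN). A variable may have an infinite past, so there may be nowhere to begin sampling, and a KB may have many models. Pfeffer and Koller handle this by keeping a finite fragment, putting an arbitrary distribution on its boundary, and moving the boundary outward. For *normal* KBs, in which only finitely many variables lie between any two, every model arises in this way.

Normality is easily lost. If an object passes values to a related object and also reads results from it, influence can travel arbitrarily far down the recursion and come back. Pfeffer and Koller ask whether such KBs have models, and what follows from them. We ask a different question: *is every model a limit of finite Bayesian networks?* Any procedure that reasons about an infinite network by solving finite ones depends on the answer. For undirected models with finite-range interactions the answer is yes, since every Gibbs measure is a limit of finite systems with random boundary conditions (Georgii 1988).

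For directed models the answer is no. Two dependency chains that go out to infinity and return can act as the two sides of a Bell experiment. The Markov condition stops them from signalling to each other, but a finite network also forces them to obey Bell inequalities. We prove three main results.

- Every model is such a limit, for all local probabilities, if and only if the graph has no *Bell configuration* (Theorem 3.6). This condition is decidable for the tree-structured KBs we consider.
- When the local probabilities are positive, the models are exactly the measures whose finite marginals are *signed* mixtures of finite networks (Theorem 3.8).
- The gap can be nearly total, and it survives perturbation of the parameters (Theorem 4.2). One KB has a unique limit of finite networks, and also a second model that reverses the answer to a query. The second model is obtained by measuring entangled states on the boundary.

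Earlier work on infinite directed models has concentrated on when they define a distribution (Jaeger 2001; Milch *et al.* 2005). Montague and Rajaratnam (2015) compare Markov properties on infinite graphs. The closest work to ours concerns finite networks with hidden variables, where the gap between independence constraints and Bell inequalities (Bell 1964) is well understood (Henson, Lal, & Pusey 2014; Fritz 2016; Evans 2018). There, a hidden node with an unspecified mechanism is part of the model. Here every variable is present and every mechanism is given. To our knowledge, neither the criterion nor the failure of uniqueness to pass from finite approximations to models has been shown before. We credit the tools we borrow from quantum information where we use them.

## 2 Recursive Probability Models

Our general results use only the following features of the infinite BN.

**Definition 2.1:** A *network* is a countable directed acyclic graph $G$ whose vertices are called *variables*. Each variable $v$ has a finite range, a finite set $Pa[v]$ of parents, and a conditional probability function $CPF_v$.

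We write $u\le v$ if there is a directed path, possibly empty, from $u$ to $v$. We write $u\ll v$ if infinitely many $z$ satisfy $u\le z\le v$. The *non-descendants* of $v$ are the variables $u$ with $v\not\le u$.

For a finite set $W$ of variables, the *roots* $\partial W$ are the parents of members of $W$ that lie outside $W$. We put $\overline W=W\cup\partial W$. When $W$ is understood, we put $\tau(v)=\{u\in W:u\le v\}$. ■

By a KB we mean one in the basic language of Pfeffer and Koller, extended with subclasses and a simple form of inverse statement. There are finitely many classes, each with finitely many attributes. The objects are the chains of complex attributes starting at the top-level instance, so they form a tree. An object may refer to the object that introduced it through an inverse link Up. A variable is a simple attribute of an object, and its class specifies its parents and its CPF. We assume that the resulting graph is acyclic. A KB is normal precisely when $u\ll v$ never holds.

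We write $|w|$ for the depth of an object $w$, and call the objects that $w$ introduces its *children*.

**Example 2.2:** Every object $w$ has two children, $wL$ and $wR$, and Boolean attributes In and Out. A left child copies Up.In into In. For a right child, and for the top-level instance, In is a fair coin with no parents. The outputs satisfy
$$\mathrm{Out}_w=\mathrm{Out}_{wL}\oplus \mathrm{Out}_{wR}\oplus(\mathrm{In}_w\wedge \mathrm{In}_{wR}).$$
This KB is not normal. The value $\mathrm{In}_w$ can go any distance down the left branch before it returns to $\mathrm{Out}_w$. ■

## 3 Semantics

### 3.1 Models and Finite Networks

Pfeffer and Koller's paper omits the details of its semantics for non-normal KBs. We use the textbook definition of a BN.

**Definition 3.1:** A *model* is a probability measure $\mu$ on assignments to the variables, with the product $\sigma$-algebra, that satisfies the local Markov condition. That is, for each $v$ and each finite set $Z\supseteq Pa[v]$ of non-descendants of $v$,
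$$\mu(x_v,x_Z)=CPF_v(x_v\mid x_{Pa[v]})\,\mu(x_Z).\tag{1}$$ ■

These equations are linear in $\mu$. Pfeffer and Koller instead require $\mu$ to agree with the product of CPFs on each finite *self-contained* set, meaning one that contains every path between its members. No root of such a set descends from the set, so (1) implies their condition by the chain rule. For normal KBs the converse holds, because $Z\cup\{v\}$ lies in a finite self-contained set. Every model we construct therefore satisfies their definition as well.

We give finite networks a great deal of freedom.

**Definition 3.2:** A *completion* of a finite set $W$ is a finite BN $N$ containing the variables $\overline W$, with their ranges, such that:

- every variable of $W$ has its original parents and CPF;
- if $N$ has a directed path from $u\in W$ to $v\in\overline W$, then $u\le v$ in $G$.

A measure $\mu$ is *approximable* if there are finite sets $W_1\subseteq W_2\subseteq\cdots$ exhausting the variables, and completions of them, whose marginals on every finite set converge to those of $\mu$. ■

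A completion may contain any number of hidden variables. It may correlate the roots arbitrarily, and it may let a root read all of its ancestors in $W$ directly. It may not introduce a causal influence out of $W$ that the network rules out. Without this restriction the question would be empty, since the chain rule would reproduce any model.

A *policy* $f$ for $W$ assigns to each root $r$ a function $f_r$ from values of $\tau(r)$ to values of $r$. It defines the distribution
$$P_f(x)=K_f(x)\prod_{v\in W}CPF_v(x_v\mid x_{Pa[v]}),\qquad K_f(x)=\prod_{r\in\partial W}[x_r=f_r(x_{\tau(r)})],$$
where square brackets denote an indicator. Let $\mathcal L_W$ be the convex hull of the finitely many $P_f$.

**Lemma 3.3:** *The marginals on $\overline W$ of the completions of $W$ form the polytope $\mathcal L_W$. A measure is approximable if and only if its marginal on $\overline W$ lies in $\mathcal L_W$ for every finite $W$. Approximable measures exist, and each is a model.*

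**Proof:** In a completion, write each variable outside $W$ as a function of its parents and an independent seed. Once these seeds are fixed, each root $r$ is a function of those variables in $W$ that have a path to $r$. These lie in $\tau(r)$, so the marginal is a mixture of the $P_f$. Conversely, any mixture is realized by giving each root $r$ the parents $\tau(r)$ and a common hidden parent that selects $f$.

A completion of $W'\supseteq W$ is also a completion of $W$, and $\mathcal L_W$ is closed. This gives the second statement. Given completions of any exhausting sequence, a diagonal argument extracts a subsequence whose finite marginals converge, and Kolmogorov's extension theorem gives a limit measure. Finally, if $Z\cup\{v\}\subseteq W$, non-descendants of $v$ in $Z$ remain non-descendants in every completion of $W$. So (1) holds in the completions and in their limits. ■

The existence argument is the usual one by compactness. Our concern is whether there are other models.

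**Example 3.4:** In Example 2.2, let $W_n$ contain In at depths at most $n$ and Out at depths less than $n$. The roots are the outputs at depth $n$. Fix a policy, and let $m_w(s)$ be the expectation of $(-1)^{\mathrm{Out}_w}$ given $\mathrm{In}_w=s$. The ancestors in $W_n$ of a root $\mathrm{Out}_w$ all equal $\mathrm{In}_w$, so distinct subtrees are independent given their inputs. Hence
$$m_w(s)=m_{wL}(s)\cdot\tfrac12\big(m_{wR}(0)+(-1)^s m_{wR}(1)\big).$$
For $e_w=m_w(0)^2+m_w(1)^2$, this gives
$$e_w\le \tfrac12\min(1,e_{wL})\,e_{wR}.\tag{2}$$
We have $e_w\le2$ at depth $n$, so $e_w\le 2\cdot2^{-2^{k-1}}$ at depth $n-k$ for $k\ge1$. Thus there is exactly one approximable model, and in it the top-level output is a fair coin.

Yet there is also a model in which the top-level output is always 0. Draw all the inputs, and set that output to 0. Moving downward, choose $(\mathrm{Out}_{wL},\mathrm{Out}_{wR})$ uniformly from the two pairs that satisfy the equation at $w$.

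The deterministic CPFs hold, so we need only check (1) for a coin $\mathrm{In}_u$. Consider the branch that runs from the top to $u$ and then goes left forever. The descendants of the coin are its copies and the outputs on this branch. Given all inputs, the outputs of the objects hanging directly off the branch are independent fair bits. The remaining outputs off the branch are generated from these without using a copy of $\mathrm{In}_u$. So the coin is independent of its non-descendants. ■

Each step of this construction is a nonlocal box in the sense of Popescu and Rohrlich (1994).

### 3.2 When Every Model Is Approximable

The example contains two long chains, neither of which can learn the other's input. This turns out to be the only obstruction.

**Definition 3.5:** A *Bell configuration* consists of variables $a,a',b,b'$ with
$$a\ll a',\qquad b\ll b',\qquad a\not\le b',\qquad b\not\le a'.$$
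In the *coin-and-OR* network on $G$, each variable consists of two bits. Its *coin* is fair and independent of its parents. Its *flag* is the OR of its parents' flags, and is 0 if it has no parents. ■

The coin-and-OR CPFs can be declared class by class, so they are available in any KB.

**Theorem 3.6:** *Let $G$ be a countable directed acyclic graph with finite parent sets. The following are equivalent.*

1. *$G$ has no Bell configuration.*
2. *For all finite ranges and all CPFs on $G$, every model is approximable.*
3. *Every model of the coin-and-OR network on $G$ is approximable.*

**Proof:** *(1 implies 2.)* Fix a model $\mu$ and a finite set $W$. We build a completion of $W$ that agrees with $\mu$ on $\overline W$.

Call $v\notin W$ *settled* if $u\ll v$ for every $u\in\tau(v)$. If $v$ and $v'$ are settled, then one of $\tau(v),\tau(v')$ contains the other. Otherwise, $a\in\tau(v)\setminus\tau(v')$ and $b\in\tau(v')\setminus\tau(v)$ would give a Bell configuration $a,v,b,v'$.

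Every infinite backward path $v_0\leftarrow v_1\leftarrow\cdots$ contains a settled variable. Indeed, the path eventually leaves $W$, and the decreasing sets $\tau(v_i)$ eventually become constant. From then on, each $u\in\tau(v_i)$ satisfies $u\le v_j\le v_i$ for all $j\ge i$.

Let $U$ consist of $W$ and all variables reachable from $W$ by backward paths containing no settled variable. By König's lemma $U$ is finite, and every root of $U$ is settled. So the distinct sets $\tau(r)$, for $r\in\partial U$, form a chain $T_1\subset\cdots\subset T_k$. Here $\tau$ still refers to $W$.

Define the *level* of $v\in\overline U$ to be the least $j$ with $\tau(v)\subseteq T_j$, or $k+1$ if there is none. Levels do not decrease along directed paths. We can therefore list $\overline U$ by increasing level, in an order that extends $\le$.

Form a BN $N$ on $\overline U$. Variables in $U$ keep their parents and CPFs. Each root of $U$ has all earlier variables as parents, with its conditional distribution under $\mu$ as its CPF. The variables preceding any $v\in U$ are non-descendants of $v$ and include its parents. By (1) and the chain rule, $N$ agrees with $\mu$ on $\overline U$.

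Every edge $p\to v$ of $N$ satisfies $\tau(p)\subseteq\tau(v)$. This is clear for edges of $G$. If $v$ is a root of $U$ with $\tau(v)=T_j$, then $p$ has level at most $j$, so $\tau(p)\subseteq T_j$. Consequently a path in $N$ from $u\in W$ to $v$ forces $u\in\tau(v)$. Thus $N$ is a completion of $W$, and Lemma 3.3 applies.

*(2 implies 3.)* This is immediate.

*(3 implies 1.)* Suppose $a,a',b,b'$ is a Bell configuration. Parent sets are finite, so $a\ll v$ implies $a\ll p$ for some parent $p$ of $v$. We obtain an infinite path $a'=a_0\leftarrow a_1\leftarrow\cdots$ of descendants of $a$. Let $A$ be the set of $v$ such that $a_i\le v$ for some $i$. A variable lies in $A$ if and only if one of its parents does, and all members of $A$ descend from $a$. Define $B$ from $b,b'$ in the same way. Then $a'\in A\setminus B$ and $b'\in B\setminus A$.

Draw independent fair coins $c_v$ and a further fair bit $\xi$. Put $\zeta=\xi\oplus(c_a\wedge c_b)$, and give $v$ the flag
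$$(\xi\wedge[v\in A])\vee(\zeta\wedge[v\in B]).$$
Every flag is the OR of its parents' flags. For $v\ne a,b$, the coin $c_v$ is independent of all other coins and all flags. The non-descendants of $a$ lie outside $A$, so their values are functions of $\zeta$ and the coins other than $c_a$. Since $\zeta$ is independent of the collection of all coins, these values are independent of $c_a$. The same argument applies to $b$, using $\xi$. We have therefore defined a model, and in it
$$\mathrm{flag}_{a'}\oplus\mathrm{flag}_{b'}=c_a\wedge c_b\tag{3}$$
holds with probability 1.

Now take any completion of $\{a,a',b,b'\}$. Generate it from independent seeds, two of which are $c_a$ and $c_b$, and fix all the others. There is no path from $b$ to $a'$ or from $a$ to $b'$. So the left side of (3) has the form $g(c_a)\oplus g'(c_b)$. Summed modulo 2 over the four values of $(c_a,c_b)$, the left side gives 0 and the right side gives 1. Thus (3) has probability at most $3/4$, which is the inequality of Clauser *et al.* (1969). The model is not approximable. ■

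The theorem reaches beyond normal KBs. In Pfeffer and Koller's non-normal Example 5.1, $u\ll v$ holds only when $u$ is a $B_1$ variable and $v$ is a $B_2$ variable. Every such $u$ is an ancestor of every such $v$, so all models of that KB are approximable. Two disjoint copies of it, however, contain a Bell configuration.

**Corollary 3.7:** *It is decidable whether a KB has a Bell configuration.*

**Proof:** The objects form a regular tree, whose classes are determined by a finite automaton. Each edge of $G$ joins attributes of objects at bounded distance, according to one of finitely many rules. So $G$ is interpretable in monadic second-order logic over a complete tree of finite degree. That logic can express reachability and the finiteness of a set, and hence Definition 3.5. Its theory on the tree is decidable (Rabin 1969). ■

### 3.3 The Remaining Models

Non-signalling correlations are known to be signed mixtures of classical ones (Abramsky & Brandenburger 2011; Al-Safi & Short 2013). Adapting that argument describes all the models of a positive network.

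**Theorem 3.8:** *Suppose all CPF entries are positive. A probability measure $\mu$ is a model if and only if, for every finite $W$, its marginal on $\overline W$ equals $\sum_f c_fP_f$ for real numbers $c_f$ summing to 1.*

**Proof:** The condition is sufficient because (1) is linear. Conversely, let $\mu$ be a model, and put $K(x)=\mu(x)/\prod_{v\in W}CPF_v$ on assignments to $\overline W$. For $v\in W$, let $K_v$ be the sum of $K$ over the values of the roots that descend from $v$.

We claim that $K_v$ does not depend on $x_v$. Assume this for all strict descendants of $v$ in $W$. Sum the strict descendants of $v$ in $\overline W$ out of $\mu$, in reverse topological order. When we reach a root, no remaining CPF mentions it, so the sum acts on $K$ alone. When we reach $u\in W$, the partial sum of $K$ is independent of $x_u$ by assumption, so $CPF_u$ sums to 1. What remains is $K_v\cdot CPF_v$ times the CPFs of the non-descendants of $v$ in $W$. Equation (1) and positivity give the claim.

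Choose a default value for each root. A *pattern* $s$ assigns non-default values to a set $S$ of roots. Let $K^s(x_W)$ be the sum of $K$ over root assignments that agree with $s$. These functions determine $K$ by inclusion–exclusion. By the claim, $K^s$ depends only on the variables in $\tau(S)=\bigcup_{r\in S}\tau(r)$. Every $K_f$ has the same property.

Given $s$ and an assignment $z$ to $\tau(S)$, consider the following policy $f$. A root $r\in S$ takes the value $s_r$ when $x_{\tau(r)}$ agrees with $z$, and in all other cases roots take their defaults. Then $K_f^s$ is the indicator of $z$, and $K_f^t=0$ unless $t$ is a restriction of $s$. Subtracting multiples of these $K_f$, in order of decreasing $|S|$, reduces $K$ to zero. Hence $\mu=\sum_fc_fP_f$ on $\overline W$, and comparing total masses gives $\sum_fc_f=1$. ■

## 4 A Robust Separation

The examples so far have deterministic CPFs, so one might hope that a little noise removes the extra models. One might also hope to exclude them by imposing more independence statements than (1) does. Neither remedy works.

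To make the second point precise, call a completion of $W$ *plain* if its graph is a subgraph of $G$ together with one new parentless variable, whose children lie outside $W$. Plain completions satisfy every d-separation statement about $\overline W$ that holds in $G$ after a hidden common parent is added to the variables outside $W$. Each such statement is a system of polynomial equations. Our second model will satisfy all polynomial equations common to the plain completions.

The construction combines two devices. The test of Greenberger, Horne, and Zeilinger (1989), in the form given by Mermin (1990), can be passed reliably only with nonclassical correlations. The nine-qubit code of Shor (1995), decoded by rows and columns as in Bacon (2006), protects those correlations against noise. Recursive decoding is known to preserve entanglement through noisy trees of unbounded depth (Yadavalli & Marvian 2023). We make each object's decoder conditional on tests of its children, so that classical information dies out while entanglement survives.

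**Example 4.1:** Every object has 309 children. Nine are *carriers*, arranged in a $3\times3$ array. The other 300 are *testers*, arranged in 100 triples. Every object has three Boolean attributes, with the following parents and *ideal* CPFs.

- **In.** A carrier copies Up.In. For a tester or the top-level instance, In is a fair coin with no parents.
- **Pass.** Its parents are the inputs and outputs of the object's testers. A triple with inputs $a_1,a_2,a_3$ and outputs $x_1,x_2,x_3$ *fails* if
$$a_1\oplus a_2\oplus a_3=0\quad\text{and}\quad x_1\oplus x_2\oplus x_3\ne a_1\vee a_2\vee a_3.$$
Pass is 1 exactly when at most one triple fails.
- **Out.** Its parents are In, Pass, and the outputs of the object's carriers. Call the rows of the array *0-lines* and the columns *1-lines*. When $\mathrm{In}=a$, the *decoded bit* is the majority of the parities of the outputs along the three $a$-lines. Out is the decoded bit if $\mathrm{Pass}=1$, and is 0 otherwise.

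Let $W_n$ contain In at depths at most $n$, together with Pass and Out at depths less than $n$. Its roots are the outputs at depth $n$. ■

**Theorem 4.2:** *Let $\mathcal K$ be any KB with the structure of Example 4.1 whose CPF entries are within $\eta=10^{-6}$ of the ideal ones. Let $Q$ be the event that the top-level Pass equals 1.*

*(a) $\mathcal K$ has exactly one approximable model $\mu$, and $\mu(Q)<10^{-4}$. For $m\le n$, every completion of $W_n$ is within total variation distance $309^m\,50^{m-n}$ of $\mu$ on $\overline{W_m}$.*

*(b) $\mathcal K$ has a model $\nu$ with $\nu(Q)\ge1-2\eta$.*

*(c) For every finite $W$, the marginal of this $\nu$ on $\overline W$ satisfies every polynomial equation satisfied by the marginals of all plain completions of $W$.*

The hypothesis covers a nonempty open set of strictly positive CPFs.

### 4.1 The Finite Approximations

**Proof of (a):** Define the *history* $H_w$ of an object to be $\mathrm{In}_w$ for a tester or the top-level instance, and $(H_{w.\mathrm{Up}},\mathrm{In}_w)$ for a carrier. The ancestors in $W_n$ of a root $\mathrm{Out}_w$ are exactly the entries of $H_w$.

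Fix a policy $f$ for $W_n$. For $|w|\le n$, let $p_w^f(h)$ be the probability that $\mathrm{Out}_w=1$ when $H_w$ is set to $h$ and the rest of the subtree of $w$ is generated under $f$. Distinct subtrees use independent randomness. So, given $H_w$, the pairs $(\mathrm{In}_c,\mathrm{Out}_c)$ of the children $c$ of $w$ are independent, and $\mathrm{Out}_c$ equals 1 with probability $p_c^f(H_c)$.

We first bound the chance of passing, for arbitrary response functions $p_c$. A tester's history is its own input, so its response is a mixture of functions $g:\{0,1\}\to\{0,1\}$. No three such functions succeed on all of the inputs $000,011,101,110$, because the four required equations sum to $0=1$ modulo 2. The triples therefore fail independently, each with probability at least $(1/2-\eta)^3>0.124$. Among any 99 specified triples, the probability of at most one failure is at most
$$0.876^{98}(1+98\cdot0.124)<q,\qquad\text{where } q=4\cdot10^{-5}.$$
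In particular, every completion of $W_1$ gives $Q$ probability at most $q+\eta<10^{-4}$.

Next, change the response function of one child $c$ by at most $\delta$ in the supremum norm. Condition on the inputs of all the children and the outputs of those other than $c$. Except with probability $q$, two triples not containing $c$ have failed. In that case $\mathrm{Out}_w=1$ has probability at most $2\eta$, whatever $c$ outputs. So $p_w(h)$ changes by at most $(q+2\eta)\delta$.

We can change the children one at a time, and $309(q+2\eta)<1/50$. By induction, any two policies $f,f'$ for $W_n$ satisfy
$$\|p_w^f-p_w^{f'}\|_\infty\le50^{|w|-n}.$$

Under $f$, the distribution on $\overline{W_m}$ is obtained by drawing the inputs, drawing the $309^m$ roots independently with parameters $p_w^f(H_w)$, and applying the remaining CPFs. Any two policies are therefore within distance $309^m50^{m-n}$ on $\overline{W_m}$, and so are any two mixtures of policies. Lemma 3.3 now gives all the assertions. ■

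### 4.2 The Second Model

We use elementary quantum mechanics only as a way to write down probability distributions. Let $\sigma_0=\mathrm{diag}(1,-1)$, and let $\sigma_1$ be the bit flip on $\mathbb C^2$. A *measurement* is a pair of positive semidefinite operators summing to $I$, indexed by an outcome $x\in\{0,1\}$. The *ideal measurement with setting $a$* is
$$\Pi_a(x)=\tfrac12\big(I+(-1)^x\sigma_a\big).$$

The state
$$\psi=\tfrac12\big(|000\rangle-|011\rangle-|101\rangle-|110\rangle\big)$$
has eigenvalue $1$ for $\sigma_0\otimes\sigma_0\otimes\sigma_0$. It has eigenvalue $-1$ for $\sigma_0\otimes\sigma_1\otimes\sigma_1$ and its permutations. A triple that measures $\psi$ ideally, using its inputs as settings, therefore never fails.

Define an isometry $S$ from one qubit to nine by letting $S|t\rangle$ be the normalized uniform superposition of the $3\times3$ binary arrays whose rows all have parity $t$. The product of $\sigma_0$ along a row multiplies $S|t\rangle$ by $(-1)^t$. The product of $\sigma_1$ along a column takes $S|t\rangle$ to $S|1-t\rangle$. Thus the product $\Sigma$ of $\sigma_a$ along any $a$-line satisfies $\Sigma S=S\sigma_a$. Let $P_x$ be the projector for the event that two given $a$-lines both have parity $x$ under setting $a$. It follows that
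$$S^\dagger P_xS=\Pi_a(x).\tag{4}$$

**Proof of (b) and (c):** Fix $n\ge1$, and give the top-level instance a qubit in state $|0\rangle$. Each object of depth less than $n$ encodes its qubit into its carriers by $S$, and gives each of its triples a fresh copy of $\psi$. The result is a state $\Psi_n$ with one qubit for each object of depth $n$.

Define a distribution $\nu_n$ on $\overline{W_n}$ in three steps. Draw the inputs from their CPFs. Obtain each root $\mathrm{Out}_w$ by measuring qubit $w$ ideally with setting $\mathrm{In}_w$. Then draw the remaining variables from their CPFs.

Given $\mathrm{In}_w=a$, the part of this procedure within the subtree of $w$ amounts to a measurement $M_w^a$ of the qubit of $w$, with outcome $\mathrm{Out}_w$. We claim that
$$M_w^a(x)\succeq(1-3\eta)\,\Pi_a(x).\tag{5}$$
This holds at depth $n$. Suppose it holds for the children of $w$. Then each child's measurement can be written as $(1-3\eta)\Pi_{a'}+3\eta R$, where $a'$ is its input and $R$ is another measurement. We may regard each child as choosing between $\Pi_{a'}$ and $R$ independently.

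Call a child *bad* if it chooses $R$, or if it is a carrier whose input differs from $a$. These events are independent, do not depend on the quantum state, and have probability at most $4\eta$ each. The probability of two or more bad children is at most
$$\binom{309}{2}(4\eta)^2<\eta.$$

Condition on the children's inputs and choices, with at most one child bad. At least 99 triples measure $\psi$ ideally, so at most one triple fails. At least two $a$-lines are measured ideally with setting $a$. If both have parity $x$, the decoded bit is $x$. By (4), the operator for the event that the decoded bit is $x$ is at least $\Pi_a(x)$.

The CPFs of Pass and Out each act ideally with probability at least $1-\eta$. So $M_w^a(x)\succeq(1-\eta)^3\Pi_a(x)$, which proves (5). At the top-level instance, the same argument gives
$$\nu_n(Q)\ge(1-\eta)^2\ge1-2\eta.$$

We now express $\nu_n$ through plain completions, using the discrete Wigner representation (Wootters 1987). For $g:\{0,1\}\to\{0,1\}$, put
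$$F_g=\tfrac14\big(I+(-1)^{g(0)}\sigma_0+(-1)^{g(1)}\sigma_1\big).$$
Then $\sum_gF_g=I$ and $\Pi_a(x)=\sum_{g:\,g(a)=x}F_g$. For a family $\mathbf g=(g_w)_{|w|=n}$, let $P_{\mathbf g}$ be the completion with $\mathrm{Out}_w=g_w(\mathrm{In}_w)$ at depth $n$. It is plain, since $\mathrm{In}_w$ is a parent of $\mathrm{Out}_w$ in $G$. Expanding the measurements gives
$$\nu_n=\sum_{\mathbf g}\Big\langle\Psi_n\Big|\bigotimes_wF_{g_w}\Big|\Psi_n\Big\rangle\,P_{\mathbf g},$$
with real coefficients that sum to 1.

Let $\nu$ be a subsequential limit of the $\nu_n$, so that $\nu(Q)\ge1-2\eta$. Fix a finite $W$, and let $\mathcal P_W$ be the set of marginals on $\overline W$ of its plain completions. For large $n$, every plain completion of $W_n$ is a plain completion of $W$. The marginal of $\nu_n$ therefore lies in the affine hull of $\mathcal P_W$, and so does that of $\nu$.

The linear equations (1), for $Z\cup\{v\}\subseteq W$, hold on $\mathcal P_W$ and hence on its affine hull. Since $W$ is arbitrary, $\nu$ is a model. This proves (b).

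Finally, $\mathcal P_W$ is convex, because the hidden variable can select between two plain completions. A polynomial that vanishes on a convex set vanishes on its affine hull. This proves (c). ■

Entanglement does not account for every model. In Example 3.4, let the roots measure a shared quantum state, using arbitrary local measurements chosen by their inputs. The quantities $m_w(s)$ become Hermitian operators of norm at most 1, and they obey the same recursion with a tensor product. Inequality (2) still holds for $e_w=\|m_w(0)^2+m_w(1)^2\|$. The top-level output again tends to a fair coin, so the second model of that example is not even a limit of such quantum approximations.

## 5 Inference

For normal KBs, Pfeffer and Koller's Theorem 4.2 shows that their anytime bounds are valid and converge to the best possible bounds. In general there are two sets of measures that one could bound, and each has its own anytime algorithm.

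Let $\mathcal M_W$ be the polytope of distributions on $\overline W$ that satisfy (1) for $v\in W$ and $Z\subseteq\overline W$. Optimizing the probability of an event over $\mathcal M_W$ or $\mathcal L_W$ is a linear program. For a KB with rational CPFs these programs can be constructed effectively, since $\le$ is decidable as in Corollary 3.7.

**Proposition 5.1:** *Let $Q$ be an event on finitely many variables. Let $W_n$ be an increasing sequence of finite sets that contain these variables and exhaust the network. The intervals $\{\pi(Q):\pi\in\mathcal M_{W_n}\}$ decrease to the set of probabilities of $Q$ in models. With $\mathcal L_{W_n}$ in place of $\mathcal M_{W_n}$, they decrease to the set of its probabilities in approximable models.*

**Proof:** In each family, taking marginals maps a later polytope into an earlier one. So the intervals are nested, and they contain the stated probabilities. If $t$ lies in all of them, choose $\pi_n$ in the $n$-th polytope with $\pi_n(Q)=t$. A subsequential limit gives $Q$ probability $t$, and its marginals lie in all the polytopes. It is a model in the first case and an approximable model in the second. ■

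Without a Bell configuration the two limits coincide. For the KB of Theorem 4.2, the second sequence shrinks to a single point below $10^{-4}$. Every interval of the first contains $[10^{-4},\,1-2\cdot10^{-6}]$.

This limits how far existing methods can be extended. A fragment with an arbitrary distribution on its roots is a completion. Pfeffer and Koller's bounds, applied unchanged to this KB, therefore converge to a point and exclude $\nu$. Their theorem cannot be extended to non-normal KBs under any semantics that admits all the models of Definition 3.1.

The difficulty also affects structured inference, in which each child reports the conditional distributions that it can produce and the caller multiplies them. Carried out exactly on our KB, this is the contraction of Section 4.1. It misses $\nu$ because a model need not be a mixture of measures under which the children are conditionally independent. To make such an algorithm sound, one must restrict the semantics further. Theorem 4.2(c) shows that no equations valid for plain completions can supply the restriction.

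## 6 Conclusions and Future Work

A finite Bayesian network can be defined by its local Markov condition or by the process that generates it, and the two definitions agree. For infinite networks with finite parent sets and ranges, we have determined which graphs preserve this agreement when the process is understood as a limit of completions. They are the graphs without a Bell configuration. Outside this class, a fully specified network with positive probabilities can have a model that no completion approaches, even when all completions converge to the same limit.

Several questions remain. The positive direction of Theorem 3.6 lets roots read their ancestors directly. What is the corresponding criterion for plain completions and their equations? Can the bounds over $\mathcal M_W$ be computed by an algorithm that exploits the object structure? Can the separation in Theorem 4.2 occur with positive CPFs in a temporal model, where the number of variables at each depth is bounded?
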